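# Minimax Rates for the Parametric Eigenvalue Approach to Trust Region Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Rendl and Wolkowicz minimizes $x^TAx-2a^Tx$ over a sphere or ball of radius $s$ by computing smallest eigenpairs of a bordered matrix $D(t)$, in which only the corner entry $t$ varies. We determine how far deterministic methods of this kind can be improved. Let $\|A\|\le1$ and $\|a\|\le s$, let the eigenpairs be exact, and measure the objective error in units of $s^2$. For fixed $s$, the least worst case error after $N$ eigenvalue problems is

$$\left((1+o(1))\,\frac{\ln(1+s^2)}{4N}\right)^{N}.$$

Thus $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ eigenvalue problems are necessary and sufficient for accuracy $\varepsilon$, whereas $O(\ln\ln(1/\varepsilon))$ factorizations are known to suffice. The lower bound holds in the easy case, in dimension $4N+4$, with the spectrum of $A$ known in advance. In higher dimension, $\varepsilon^{-\beta}$ free matrix-vector products, with $\beta<1/2$, reduce the count by at most a constant factor. We also find the dependence on the radius, up to constant factors and an additive $O(\ln\ln(1/\varepsilon))$. In particular, the order $\ln(1/\varepsilon)$ of bisection is optimal when $s$ is at least a fixed positive power of $1/\varepsilon$. The lower bounds do not cover methods that modify $A$ or the border of $D(t)$.

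**Key words:** trust region subproblem, parametric eigenvalue problem, oracle complexity, secular function, Newton–Dinkelbach iteration.

**AMS Subject Classification:** Primary: 90C20, 90C60; Secondary: 65F15, 65K05.

## 1 Introduction

Let $A$ be a real symmetric $n\times n$ matrix, let $a\in\mathbb R^n$ and $s>0$, and put $q(x):=x^TAx-2a^Tx$. The *trust region subproblem* is

$$(TRS)\qquad \mu^*:=\min\{q(x):\ \|x\|=s\}.$$

Our results also hold for the constraint $\|x\|\le s$; see Remark 2.4. Write $\lambda_1$ for the smallest eigenvalue. Rendl and Wolkowicz [10] showed that

$$\mu^*=\max_t\ (s^2+1)\lambda_1(D(t))-t,\qquad D(t):=\begin{bmatrix}t&-a^T\\-a&A\end{bmatrix}.\tag{1.1}$$

Their algorithm obtains the smallest eigenpair of $D(t)$ from a black box and chooses the next $t$ by interpolation. They report about 4.5 iterations on average. The count did not depend on the dimension, and it grew little when the tolerance was tightened.

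We ask what the best rule for choosing $t$ can guarantee. The rule may use all earlier eigenvalues and eigenvectors in any way, and it may return any feasible point.

### 1.1 Background

The classical methods for (TRS) factor $A-\lambda I$ for a sequence of multipliers $\lambda$; see [7]. Y. Ye [15] combined bisection on a logarithmic scale with Newton's method and reached accuracy $\varepsilon$ in $O(\ln\ln(1/\varepsilon))$ such steps.

The family $D(t)$ was used independently in [10] and by Sorensen [12], and the approach was developed in [4, 11]. Superlinear convergence is proved in [11, 12]. These results are local and do not give a uniform iteration count. Hazan and Koren [5] obtain a global guarantee by bisection, with $O(\ln(1/\varepsilon))$ approximate eigenvalue computations per feasibility test. For the Euclidean ball, their matrices are members of the family (1.1) up to a scalar factor and a shift. H. Ye [14] identifies a large radius as a source of numerical difficulty and treats it by scaling. We know of no earlier lower bound for this family, and of no uniform upper bound of smaller order than $\ln(1/\varepsilon)$.

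Other kinds of access to $A$ lead to different answers. One generalized eigenvalue problem of twice the order solves (TRS) [1]. Once the smallest eigenpair of $A$ is known, $O(\varepsilon^{-1/2})$ matrix-vector products suffice [6]. Upper and lower bounds for Krylov methods appear in [2].

The closest work to ours concerns scalar equations. Wang, Chen and Xia [13] consider the root of a nonsmooth monotone concave function whose slopes are bounded away from zero and infinity. They show that the minimax error after $N$ evaluations lies between $(c/N)^N$ and $(C/N)^N$. Their adversary divides the available change of slope into equal shares, and at each step it chooses between two functions. Ours follows the same outline. However, their functions are modified on short intervals. This is impossible here, because the functions that arise from (TRS) are rational with positive residues. We must also reproduce whole eigenvectors, and we obtain matching constants.

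We use three other known ideas. These are the trade between progress and change of slope in the Newton–Dinkelbach iteration [3, 9], the logarithmic bisection of [15], and Nemirovsky's device of rotating a matrix while fixing everything that has been observed [8].

### 1.2 Outline

Throughout,

$$\ell:=\ln(1+s^2),\qquad L:=\ln(1/\varepsilon).$$

Consider deterministic methods, with exact eigenpairs, for data with $\|A\|\le 1$ and $\|a\|\le s$. Let $E_N(s)$ be the least worst case value of $(q(\hat x)-\mu^*)/s^2$ after $N$ eigenvalue problems, where $\hat x$ is the output. Our main result, Theorem 5.1, is that

$$\lim_{N\to\infty}N\,E_N(s)^{1/N}=\tfrac14\ln(1+s^2)\qquad\text{for every }s>0 .$$

Theorem 5.2 lets $s$ vary with $\varepsilon$. It shows that the number of eigenvalue problems needed is of order $L/\ln(2+L/\ell)$, up to an additive $O(\ln L)$.

Section 2 defines the model and recalls the secular function. Section 3 proves the lower bound. Section 4 gives an algorithm that attains it, and can be read independently of Section 3. Section 5 combines the two bounds.

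## 2 The Parametric Eigenvalue Problem

### 2.1 The Model

Multiplying $(A,a)$ by a positive constant only rescales the family $D(t)$ and its parameter. We therefore assume

$$\|A\|\le1,\qquad\|a\|\le s.\tag{2.1}$$

**Definition 2.1** *A* method *is a deterministic procedure that is given $s$, $a$, $\lambda_1(A)$ and a corresponding unit eigenvector $e$ of $A$. It obtains further information through two operations, which it may use adaptively and in any order.*

1. *A* call *at $t\in\mathbb R$ returns $\lambda_1(D(t))$ and a corresponding unit eigenvector with nonnegative first component.*
2. *A* product *with $v\in\mathbb R^n$ returns $Av$.*

*All other computation is free. The output is a feasible point $\hat x$, and its* error *is $(q(\hat x)-\mu^*)/s^2$.*

Let $E_{N,m}(s)$ be the infimum, over methods with at most $N$ calls and $m$ products, of the worst error over all $n$ and all data satisfying (2.1). Put $E_N:=E_{N,0}$. Let $\nu(s,\varepsilon)$ be the least number of calls with which a method without products can guarantee error at most $\varepsilon$.

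### 2.2 The Secular Function

Let $B:=A-\lambda_1(A)I$, so that $0\preceq B\preceq 2I$. For each eigenvalue $\alpha$ of $B$, let the *weight* $w_\alpha$ be the squared norm of the projection of $a$ onto the eigenspace. For $u>0$ define

$$x(u):=(B+uI)^{-1}a,\qquad f(u):=a^Tx(u)=\sum_\alpha\frac{w_\alpha}{\alpha+u},\qquad p(u):=\|x(u)\|^2=-f'(u),$$

$$d(u):=f(u)-u,\qquad S(u):=-d'(u)=1+p(u).$$

The function $d$ is convex and strictly decreasing. Termwise comparison gives, for $0<v\le u$,

$$p(u)\le p(v)\le (u/v)^2p(u),\qquad |p'(u)|\le|p'(v)|\le(u/v)^3|p'(u)|.\tag{2.2}$$

The first pair of inequalities also holds for $S$. The next two lemmas are standard; see [7, 10].

**Lemma 2.2** *If $u>0$ and $t=\lambda_1(A)+d(u)$, then $\lambda_1(D(t))=\lambda_1(A)-u$. This eigenvalue is simple, with eigenvector $(1,x(u)^T)^T$.*

**Proof.** We have
$$D(t)-(\lambda_1(A)-u)I=\begin{bmatrix}f(u)&-a^T\\-a&B+uI\end{bmatrix}.$$
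The lower right block is positive definite and its Schur complement is zero. □

In this situation we say that the call *lands at* $u$. It reveals exactly $u$ and $x(u)$. Thus a call solves a shifted linear system, but the method chooses $d(u)$ and not the shift $u$.

**Lemma 2.3** *For all $x$ and all $u>0$,*
$$q(x)=(x-x(u))^T(B+uI)(x-x(u))-f(u)+(\lambda_1(A)-u)\|x\|^2.\tag{2.3}$$
*Suppose that $p(u)\le s^2$. Let $\hat x(u):=x(u)+\xi e$, where $\xi$ is chosen so that $\|\hat x(u)\|=s$ and $\xi e^Tx(u)\ge0$. Then*
$$q(\hat x(u))-\mu^*\le u\,(s^2-p(u)),\qquad \mu^*\le\lambda_1(A)s^2-f(u).\tag{2.4}$$

**Proof.** Expanding the right-hand side gives (2.3). Hence $\mu^*\ge(\lambda_1(A)-u)s^2-f(u)$. The value $q(\hat x(u))$ exceeds this bound by $u\xi^2$, and $\xi^2\le s^2-p(u)\le s^2$. Both inequalities follow. □

**Remark 2.4** The problem with $\|x\|\le s$ is (TRS) for the data $A\oplus0$ and $(a^T,0)^T$. A call for these data can be answered from one call for $(A,a)$, so our upper bounds carry over. The lower bound is proved for all outputs with $\|\hat x\|\le s$, so it carries over as well.

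## 3 The Lower Bound

Recall that the *easy case* holds if $a$ is not orthogonal to the eigenspace of $\lambda_1(A)$.

**Theorem 3.1** *There is an absolute constant $\theta_0\in(0,1/10]$ with the following property. Let $N,m\ge0$ be integers, let $0<\theta\le\theta_0$, and suppose that*
$$\bigl(1+4\theta^2(1+7\theta)\bigr)^{N+2}\le1+s^2.\tag{3.1}$$
*Then every method with at most $N$ calls and $m$ products has error at least*
$$\frac{\theta^{2N+2}}{(2m+3)^2}$$
*on some instance of dimension $4N+3m+4$ satisfying (2.1). The instance is in the easy case, $\lambda_1(A)=-1$ is simple, and the spectrum of $A$ does not depend on the method.*

The idea is to make $d(u)$ close to a constant $T$ over many orders of magnitude of $u$. A call lands deep inside this range only if the method knows $T$ accurately. We construct perturbations that move $T$ while preserving all earlier answers. The main task is to show that the weights stay nonnegative.

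In this section, the constants in $O(\cdot)$ are absolute, and $\theta_0$ is small enough for the finitely many inequalities in $\theta$ that we use. A further parameter $\tau>0$ is chosen last, and is sufficiently small. The notation $o(1)$ refers to $\tau\to0$ with $\theta,N,m,s$ fixed. It is uniform in all other choices, so $\tau$ does not depend on the method.

### 3.1 A Family of Secular Functions

Put $M:=2m+3$ and $g:=1+4\theta^2(1+7\theta)$, and define

$$G_j:=(1+s^2)g^{\,j-N-2},\qquad r_j:=\frac{\theta^{2j}}{M^2},\qquad c_j:=(1+2\theta)G_jr_{j+1},\qquad\rho_j:=\tau^{N+3-j}.$$

Then $G_0\ge1$ by (3.1), and $c_{j+1}=g\theta^2c_j$. We use the following $M+4N+1$ distinct *nodes* in $[0,1]$, where $1\le k\le M$ and $1\le j\le N$.

| group | node $\alpha$ | initial weight $w_\alpha$ |
|---|---|---|
| upper | $k^2r_0$ | $4c_0k^2r_0$, plus $G_0-1$ if $k=M$ |
| upper | $r_j/\theta$ | $0$ |
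| upper | $r_j$ | $(g-1)G_jr_j^2$ |
| lower | $2\rho_j$ | $0$ |
| lower | $\rho_j$ | $5c_j\rho_j$ |
| lower | $0$ | $\rho_0$ |

Let $f^+(u)$ and $f^-(u)$ be the sums of $w_\alpha/(\alpha+u)$ over the upper and the lower nodes, respectively.

For upper nodes put $\sigma_\alpha:=w_\alpha/\alpha^2$. Then $\sigma_{r_j}=G_{j+1}-G_j$. The nodes $k^2r_0$ together contribute at most
$$G_0-1+\tfrac{2\pi^2}{3}\,c_0/r_0\le G_0-1+8\theta^2G_0.$$
Since $G_1-G_0>4\theta^2G_0$, we obtain
$$1+\sum_{\alpha\ge r_j}\sigma_\alpha\le G_{j+1}+4\theta^2G_0<G_{j+2},\qquad0\le j\le N.\tag{3.2}$$
In particular, the sum of all the $\sigma_\alpha$ is less than $s^2$, by a margin that does not depend on $\tau$.

A sequence $u_1,\dots,u_j$ of positive numbers, $j\le N$, is *admissible* if each $u_l$ is either *large*, meaning $u_l\ge r_l$, or *small*, meaning $u_l\le\rho_l$. For such a sequence define

$$\phi_0(u):=\prod_{k=1}^M\Bigl(1+\frac u{k^2r_0}\Bigr)^{-1},\qquad
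\phi_l(u):=\begin{cases}\dfrac{(1-u/u_l)^2}{(1+u/r_l)(1+\theta u/r_l)}&\text{if $u_l$ is large},\\[3mm]\dfrac{(u-u_l)^2}{(u+\rho_l)(u+2\rho_l)}&\text{if $u_l$ is small},\end{cases}$$

and put $h_i:=\phi_0\phi_1\cdots\phi_i$. The function $h_i$ and its derivative vanish at $u_1,\dots,u_i$, and $h_i$ has a zero of order $M$ at infinity. For $\mathcal I\subseteq\{0,\dots,j\}$ put

$$f_{\mathcal I}:=f^++f^--\sum_{i\in\mathcal I}c_ih_i,\qquad T_{\mathcal I}:=f^+(0)-\sum_{i\in\mathcal I}c_i,\qquad d_{\mathcal I}(u):=f_{\mathcal I}(u)-u.$$

**Lemma 3.2** *For every admissible sequence and every $\mathcal I$, we have $f_{\mathcal I}(u)=\sum_\alpha \tilde w_\alpha/(\alpha+u)$, where the sum is over the nodes, all $\tilde w_\alpha\ge0$, and $\tilde w_0=\rho_0$.*

**Proof.** Each $h_i$ vanishes at infinity. Its poles are simple and lie at points $-\alpha$, where $\alpha$ is a nonzero node. Let $R_i(\alpha)$ be the residue there. It suffices to prove
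$$\sum_ic_i\max\{R_i(\alpha),0\}\le w_\alpha\tag{3.3}$$
for each nonzero node.

We first evaluate each factor at the points $-\alpha$ that are not its own poles. All these values are positive, and they satisfy the following bounds.

(a) If $u_l$ is large and $z:=\alpha/r_l\le\theta$, then
$$\phi_l(-\alpha)\le\frac{(1+z)^2}{(1-z)(1-\theta z)}=1+O(z).$$
Likewise $\phi_0(-\alpha)\le(1-2z)^{-1}=1+O(z)$ if $z:=\alpha/r_0\le\theta$.

(b) If $u_l$ is large and $z:=r_l/\alpha\le\theta^2$, then
$$\phi_l(-\alpha)\le\frac{(1+z)^2}{(1-z)(\theta-z)}\le\frac2\theta.$$

(c) If $u_l$ is small, then $\phi_l(-\alpha)\le1+o(1)$. Indeed, either $\rho_l/\alpha=o(1)$ and the value is $1+o(1)$, or $\alpha/\rho_l=o(1)$ and the value is at most $\frac12+o(1)$.

Next we compute the residues of the factors. If $u_l$ is large, the residue of $\phi_l$ at $-r_l/\theta$ is negative, and the residue at $-r_l$ is
$$\frac{r_l(1+r_l/u_l)^2}{1-\theta}\le\frac{4r_l}{1-\theta}.$$
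If $u_l$ is small, the residue at $-2\rho_l$ is negative, and the residue at $-\rho_l$ is $(\rho_l+u_l)^2/\rho_l\le4\rho_l$. The residue of $\phi_0$ at $-k^2r_0$ has modulus
$$k^2r_0\prod_{\substack{1\le l\le M\\ l\ne k}}\frac{l^2}{|l^2-k^2|}=k^2r_0\,\frac{2(M!)^2}{(M-k)!\,(M+k)!}\le2k^2r_0.$$

We can now check (3.3). At the nodes $r_l/\theta$ and $2\rho_l$, its left side is zero.

At $k^2r_0$, bounds (b) and (c) show that the left side is at most
$$2k^2r_0\,c_0\sum_{i\ge0}(2g\theta)^i\le4c_0k^2r_0.$$

At $\rho_l$, only indices $i\ge l$ contribute, and only if $u_l$ is small. By (a) and (c), each factor other than $\phi_l$ is at most $1+o(1)$. So the left side is at most
$$(4+o(1))\rho_l\,\frac{c_l}{1-g\theta^2}\le5c_l\rho_l.$$

At $r_l$, only indices $i\ge l$ contribute, and only if $u_l$ is large. By (a) and (c), the factors $\phi_0,\dots,\phi_{l-1}$ have product at most $1+O(\theta^2)+o(1)$, because the relevant values of $z$ are distinct positive powers of $\theta^2$. Each factor after $\phi_l$ is at most $2/\theta$. So the left side is at most
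$$\frac{4c_lr_l\,(1+O(\theta^2)+o(1))}{(1-\theta)(1-2g\theta)}=4c_lr_l\bigl(1+3\theta+O(\theta^2)+o(1)\bigr).$$
This is smaller than
$$w_{r_l}=4c_lr_l\,\frac{1+7\theta}{1+2\theta}=4c_lr_l\bigl(1+5\theta+O(\theta^2)\bigr).\qquad\square$$

**Lemma 3.3** *(i) Let $1\le j\le N$, let $u_1,\dots,u_{j-1}$ be admissible, and let $\mathcal I\subseteq\{0,\dots,j-1\}$. Then*
$$d_{\mathcal I}(r_j)\ge T_{\mathcal I}-(1-\theta)c_{j-1},\qquad d_{\mathcal I}(\rho_j)\le T_{\mathcal I}+\theta c_{j-1}.\tag{3.4}$$

*(ii) Let $u_1,\dots,u_N$ be admissible and let $\mathcal I\subseteq\{0,\dots,N\}$. Then $f_{\mathcal I}(\tau)=T_{\mathcal I}+o(1)$ and $-f_{\mathcal I}'(\tau)<s^2$.*

**Proof.** (i) For $l<j$ we have $0\le\phi_l(r_j)\le1$. Hence $h_i(r_j)\le1$ for $i\in\mathcal I$, and
$$T_{\mathcal I}-d_{\mathcal I}(r_j)\le r_j+f^+(0)-f^+(r_j)=r_j\Bigl(1+\sum_{\alpha\text{ upper}}\sigma_\alpha\frac{\alpha}{\alpha+r_j}\Bigr).$$
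We apply (3.2) to the nodes $\alpha\ge r_j$. The remaining nodes contribute at most
$$\sum_{i>j}(g-1)G_i\theta^{2(i-j)}\le(g-1)G_j.$$
So the bracket is at most $G_{j+3}=g^4G_{j-1}$. Since $g^4=1+O(\theta^2)\le(1-\theta)(1+2\theta)$, the first inequality follows.

For $l<j$ we also have $\phi_l(\rho_j)=1+o(1)$, because $\rho_j/r_l$ and $\rho_l/\rho_j$ are both $o(1)$. Therefore
$$d_{\mathcal I}(\rho_j)-T_{\mathcal I}\le f^-(\rho_j)+o(1)\le5\sum_{i\ge j}c_i+o(1)=O(\theta^2)c_{j-1}+o(1).$$
This gives the second inequality.

(ii) The lower nodes, their initial weights, and the small $u_l$ are all $o(\tau^2)$. Hence $f^-$ and its derivative are $o(1)$ at $\tau$, and every $\phi_l(\tau)$ is $1+o(1)$. This proves the first claim.

If $u_l$ is small, then $\phi_l'(\tau)=o(1)$. The other factors are decreasing at $\tau$. So $h_i'(\tau)\le o(1)$, and $-f_{\mathcal I}'(\tau)\le\sum_\alpha\sigma_\alpha+o(1)<s^2$ by (3.2). □

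### 3.2 From Functions to Matrices

Let $\Lambda$ be the diagonal matrix whose entries are the nodes, followed by $m$ entries equal to $2$. Its order is $n=4N+3m+4$. Let $a$ have the entries $\sqrt{w_\alpha}$ from the table, followed by $m$ zeros. Let $e$ be the coordinate vector of the node $0$. The vectors $a$ and $e$ stay fixed. Since the nodes are at most $1$, we have $\|a\|^2\le\sum_\alpha\sigma_\alpha+o(1)<s^2$.

We say that $B$ *realizes* $f_{\mathcal I}$ if $B$ is orthogonally similar to $\Lambda$, $Be=0$, and $a^T(B+uI)^{-1}a=f_{\mathcal I}(u)$ for all $u>0$. Then $(B-I,a)$ is an instance with the properties listed in Theorem 3.1. Moreover, $a$ is orthogonal to $\ker(B-2I)$. The matrix $\Lambda$ realizes $f_\emptyset$.

Suppose that $j$ calls and $k\le m$ products have been answered in accordance with a realization $B$ of $f_{\mathcal I}$. Suppose also that the calls landed at an admissible sequence $u_1,\dots,u_j$, and that $\mathcal I\subseteq\{0,\dots,j-1\}$. We maintain a subspace $Z\subseteq\ker(B-2I)$ of dimension at most $k$, and we put

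$$W:=\operatorname{span}\{e,\ x(u_1),\dots,x(u_j),\ B^ia\ (0\le i<k)\}+Z,\qquad V:=W+\operatorname{span}\{B^ka\}.$$

Then $a\in V$ and $BW\subseteq V$. We will ensure that every vector submitted for a product lies in $W$ once that product has been answered. Any realization that agrees with $B$ on $W$ then has the same vectors $x(u_i)$ and the same spaces $W$ and $V$. By Lemma 2.2, it reproduces all the answers given so far.

**Lemma 3.4** *In this situation the following hold.*

*(i) If $U$ is orthogonal and fixes $V$ pointwise, then $UBU^T$ realizes $f_{\mathcal I}$ and agrees with $B$ on $W$.*

*(ii) There is a realization $\tilde B$ of $f_{\mathcal I\cup\{j\}}$ that agrees with $B$ on $W$ and satisfies $x^T\tilde Bx=x^TBx$ for all $x\in V$.*

**Proof.** Part (i) follows from $a,e\in V$ and $W+BW\subseteq V$.

For (ii), Lemma 3.2 provides a vector $\tilde a$, orthogonal to $\ker(B-2I)$, such that
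$$e^T\tilde a=e^Ta,\qquad\tilde a^T(B+uI)^{-1}\tilde a=f_{\mathcal I}(u)-c_jh_j(u).$$
Let $\mathcal F$ consist of the functions $\alpha^i$, $0\le i\le k$, and $1/(\alpha+u_i)$, $1\le i\le j$. For $F_1,F_2\in\mathcal F$, consider
$$a^TF_1(B)F_2(B)a\qquad\text{and}\qquad a^TF_1(B)BF_2(B)a.\tag{3.5}$$
By partial fractions, these are fixed linear combinations of the values $f_{\mathcal I}(u_i)$, the derivatives $f_{\mathcal I}'(u_i)$, and the moments $a^TB^ia$ with $i\le2m+1$. Up to sign, these moments are the coefficients of $u^{-1},\dots,u^{-2m-2}$ in the expansion of $f_{\mathcal I}$ at infinity. Now $h_j$ vanishes doubly at each $u_i$, and to order $2m+3$ at infinity. So the quantities (3.5) do not change when $a$ is replaced by $\tilde a$.

The inner products of $F(B)a$ with $e$ and with $Z$ do not change either. Since the Gram matrices agree, there is an orthogonal $U$ that fixes $e$ and $Z$ pointwise and maps $F(B)\tilde a$ to $F(B)a$ for all $F\in\mathcal F$. In particular $U\tilde a=a$.

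Put $\tilde B:=UBU^T$. It realizes $f_{\mathcal I\cup\{j\}}$, and $F(\tilde B)a=F(B)a$ for all $F\in\mathcal F$. Hence $\tilde B$ agrees with $B$ on $W$. The invariance of the second quantity in (3.5) then gives equality of the quadratic forms on $V$. □

### 3.3 Proof of Theorem 3.1

We may assume that the method makes exactly $N$ calls. We start with $B=\Lambda$, $\mathcal I=\emptyset$ and $Z=\{0\}$, and we answer according to $A=B-I$. Each change of $B$ will preserve its action on the current space $W$. So the final matrix reproduces the whole run.

*Products.* Let $v$ be submitted after $k<m$ products, and let $v_\perp$ be its component orthogonal to $V$. There is a unit vector in $\ker(B-2I)$ orthogonal to $Z$, and any such vector is orthogonal to $V$. By Lemma 3.4(i), we can therefore rotate $B$ so that $v_\perp\in\ker(B-2I)$. We answer with the rotated matrix and add $v_\perp$ to $Z$. The new $W$ contains $v_\perp$ and the old $V$, so it contains $v$.

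*Calls.* Let the $j$th call be made at $t$. By Lemma 3.2, each $d_{\mathcal I}$ decreases from $+\infty$ to $-\infty$ on $(0,\infty)$. So the call lands at the solution $u_j$ of $d_{\mathcal I}(u_j)=t+1$. We distinguish two cases.

Case 1: $t+1\le T_{\mathcal I}-(1-\theta)c_{j-1}$. We keep $B$. By (3.4), $u_j\ge r_j$.

Case 2: $t+1>T_{\mathcal I}-(1-\theta)c_{j-1}$. Before answering, we add $j-1$ to $\mathcal I$ and change $B$ by Lemma 3.4(ii). This lowers $T_{\mathcal I}$ by $c_{j-1}$, so that now $t+1>T_{\mathcal I}+\theta c_{j-1}$. By (3.4), $u_j<\rho_j$.

In both cases the sequence remains admissible.

*The output.* Let $\hat x$ be the output, with $\|\hat x\|\le s$, and let $B,\mathcal I,V$ have their final values. Let $R$ be the reflection that equals $I$ on $V$ and $-I$ on $V^\perp$. By Lemma 3.4(i), the method also returns $\hat x$ on the instance $(RAR,a)$. That instance has the same optimal value, and its objective at $\hat x$ equals $q(R\hat x)$.

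The function $Q(x):=x^T(B+\tau I)x-2a^Tx$ is convex, and $q(x)\ge Q(x)-(1+\tau)s^2$ for $\|x\|\le s$. Apply Lemma 3.4(ii) with $j=N$. On $V$, the function $Q$ coincides with the corresponding function for $\tilde B$, whose minimum over $\mathbb R^n$ is $-f_{\mathcal I\cup\{N\}}(\tau)$. Since $(\hat x+R\hat x)/2\in V$, Lemma 3.3(ii) gives

$$\max\{q(\hat x),q(R\hat x)\}\ge-f_{\mathcal I\cup\{N\}}(\tau)-(1+\tau)s^2=-s^2-T_{\mathcal I}+c_N+o(1).$$

On the other hand, Lemma 3.3(ii) and (2.4) give
$$\mu^*\le-s^2-f_{\mathcal I}(\tau)=-s^2-T_{\mathcal I}+o(1).$$
So on one of the two instances the objective gap is at least $c_N+o(1)$. Finally, $g^2\le1+2\theta$, so
$$c_N=\frac{(1+2\theta)(1+s^2)}{g^2}\cdot\frac{\theta^{2N+2}}{M^2}>s^2\,\frac{\theta^{2N+2}}{M^2}.$$
The theorem follows for sufficiently small $\tau$. □

**Remark 3.5** The method of [11] uses the two smallest eigenpairs of $D(t)$. The error bound in Theorem 3.1 persists if each call returns the $b$ smallest eigenpairs, for any given $b$. Append $b-1$ coordinates on which $A=-I$ and $a=0$. The easy case still holds, although $\lambda_1(A)$ is now multiple. By interlacing, the new coordinate vectors can be returned as the additional eigenvectors at every call. Components of $\hat x$ in these coordinates only increase $Q$, so the last step of the proof is unchanged.

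## 4 An Optimal Algorithm

The algorithm uses no products. It has a parameter $K\ge2$ and a tolerance $\varepsilon\le\exp(-3)$. We call $u>0$ *inside* if $p(u)\le s^2$, and *outside* otherwise. Every point larger than an inside point is inside.

Each call will be made at a value $t=\lambda_1(A)+d(v)$ for some $v>0$. By Lemma 2.2, the computed eigenvalue is then simple, even in the hard case.

### 4.1 The Newton Call

Suppose that a call has landed at $u$, and that we would like to land at $\zeta\in(0,u]$. The *Newton call from $u$ aimed at $\zeta$* is the call at
$$t=\lambda_1(A)+d(u)+S(u)(u-\zeta).$$
By convexity, $d(u)\le t-\lambda_1(A)\le d(\zeta)$. So the call lands at a point $v\in[\zeta,u]$.

Part (i) of the next lemma is the usual Newton–Dinkelbach inequality. Part (iii) uses the special form of $f$, and is the source of the constant $1/4$.

**Lemma 4.1** *Let $\gamma:=(1+1/K)^2/4$. The Newton call has the following properties.*

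*(i) $v-\zeta\le(u-\zeta)\bigl(1-S(u)/S(v)\bigr)$.*

*(ii) If $\zeta\le u/2$, then $v\le2u/3$.*

*(iii) If $v\le u/K^3$, then $\displaystyle\frac{v-\zeta}u\le\gamma\Bigl(\frac{S(Kv)}{S(Ku)}-1\Bigr)$.*

**Proof.** We have
$$S(u)(u-\zeta)=d(v)-d(u)=\int_v^uS(r)\,dr.$$
The bound $S(r)\le S(v)$ gives (i). The bound $S(r)\le(u/r)^2S(u)$ gives $1-\zeta/u\le u/v-1$, and hence (ii).

For (iii), we subtract $S(u)(u-v)$ and obtain
$$S(u)(v-\zeta)=\sum_\alpha w_\alpha\frac{(u-v)^2}{(\alpha+v)(\alpha+u)^2}.\tag{4.1}$$
For $\alpha\ge0$ we have
$$(\alpha+Kv)^2\le(\alpha+v)(\alpha+K^2v)\le(\alpha+v)(\alpha+u/K).$$
The arithmetic-geometric mean inequality gives $(\alpha+u/K)(\alpha/K+u)\le\gamma(\alpha+u)^2$. Therefore
$$\frac1{(\alpha+Kv)^2}-\frac1{(\alpha+Ku)^2}\ge\frac{u-v}{(\alpha+Kv)^2(\alpha/K+u)}\ge\frac{u-v}{\gamma(\alpha+v)(\alpha+u)^2}.$$
Substitution in (4.1) yields $S(u)(v-\zeta)\le\gamma u\,(S(Kv)-S(Ku))$. Since $S(u)\ge S(Ku)$, part (iii) follows. □

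### 4.2 Finding the Scale of the Shift

**Algorithm Part 1: Initialization**

> Call at $t=\lambda_1(A)+\|a\|^2/3-1$, and let $u$ be the landing point.
> Set $b:=\varepsilon/K^4$.

Since $0\preceq B\preceq2I$, we have $d(3)<\|a\|^2/3-1\le d(1)$. Hence $1\le u<3$. The point $u$ is inside, because $p(u)\le\|a\|^2\le s^2$.

**Algorithm Part 2: Search on a logarithmic scale**

> **While** $u>K^4b$:
>
> 1. Make the Newton call from $u$ aimed at $\zeta:=\sqrt{ub}$, and let it land at $v$.
> 2. If $v$ is inside, set $u:=v$. Otherwise set $b:=v$.
>
> **If** no outside point was found, **return** $\hat x(u)$.

If the algorithm stops here, then $u\le\varepsilon$, and the error is at most $\varepsilon$ by (2.4). Put
$$\Gamma:=\frac{\gamma}{1-1/K},$$
and note that $\Gamma\to1/4$ as $K\to\infty$. Constants in $O_K(\cdot)$ depend only on $K$.

**Lemma 4.2** *Part 2 makes $O_K(L)$ calls. If $J$ is a positive integer such that*
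$$\exp(\ell)\,(\Gamma\ell/J)^J<\varepsilon/(3K^4),\tag{4.2}$$
*then it makes at most $J+2K^3\ell+O_K(\ln L)$ calls.*

**Proof.** The quantity $\ln(u/b)$ never increases. It starts below $\ln(3K^4/\varepsilon)$, and it exceeds $4\ln K$ before each step. There are three types of steps.

Type 1: $v$ is outside, or $v\le K\zeta$. The new ratio $u/b$ is at most $K\sqrt{u/b}\le(u/b)^{3/4}$. So there are $O_K(\ln L)$ such steps.

In every other step, $u$ is replaced by $v$. Since $\zeta\le u/K^2$, Lemma 4.1(ii) gives $v\le2u/3$. As $u$ stays in $[\varepsilon/K^4,3]$, the first claim follows. In these steps we also have $v-\zeta\ge(1-1/K)v$.

Type 2: $v$ is inside, $v>K\zeta$, and $v>u/K^3$. By Lemma 4.1(i),
$$\frac1{2K^3}\le\frac{v-\zeta}u\le1-\frac{S(u)}{S(v)}\le\ln\frac{S(v)}{S(u)}.$$
The intervals $[v,u]$ of different steps have disjoint interiors, and $1\le S\le1+s^2$ at inside points. So the right-hand sides sum to at most $\ell$, and there are at most $2K^3\ell$ such steps.

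Type 3: $v$ is inside and $K\zeta<v\le u/K^3$. Put $\Delta:=\ln(S(Kv)/S(Ku))$. The intervals $[Kv,Ku]$ also have disjoint interiors and consist of inside points. So the numbers $\Delta$ sum to at most $\ell$. By Lemma 4.1(iii),
$$v/u\le\Gamma(\exp(\Delta)-1)\le\Gamma\Delta\exp(\Delta).$$
By the arithmetic-geometric mean inequality, $J$ such steps would multiply $u$ by at most $\exp(\ell)(\Gamma\ell/J)^J$. By (4.2), this would take $u$ below $\varepsilon/K^4$. So there are fewer than $J$ of them. □

### 4.3 Local Refinement

If Part 2 does not return, then calls have landed at an outside point $b$ and an inside point $u\le K^4b$. We keep such a bracket and shrink it.

**Algorithm Part 3: Refinement**

> **While** $u-b>b/100$: call at $t=\lambda_1(A)+(d(b)+d(u))/2$. The landing point replaces $u$ if it is inside, and replaces $b$ otherwise.
>
> **While** $u-b>\varepsilon/2$:
>
> 1. Put $\delta:=(u-b)/b$. Let $z$ be the point at which the chord of $p$ over $[b,u]$ takes the value $s^2$.
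> 2. Let $u_+$ be the landing point of the Newton call from $u$ aimed at $z$.
> 3. If $z-7\delta^2b>b$, let $b_+$ be the landing point of the Newton call from $u$ aimed at $z-7\delta^2b$. Otherwise put $b_+:=b$.
> 4. Set $(b,u):=(b_+,u_+)$.
>
> **Return** $\hat x(u)$.

**Lemma 4.3** *Part 3 makes $O_K(\ln L)$ calls and returns a point with error at most $\varepsilon$.*

**Proof.** By (2.2), $S$ varies by a factor of at most $K^8$ on the initial bracket. Each pass of the first loop halves $d(b)-d(u)$. After $i$ passes we therefore have $u-b\le2^{-i}K^{12}b$. So this loop makes $O_K(1)$ calls.

In the second loop, let $u^*\in(b,u]$ solve $p(u^*)=s^2$. Convexity of $p$ gives $u^*\le z\le u$. The ratio $(z-b)/(u^*-b)$ equals the ratio of the mean values of $|p'|$ on $[b,u^*]$ and on $[b,u]$. By (2.2), it is at most $(1+\delta)^3$. Since $\delta\le1/100$, we get $z-u^*\le4\delta^2b$.

By Lemma 4.1(i) and (2.2), each of the two Newton calls lands above its target by at most
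$$(u-b)(1-b^2/u^2)\le2\delta^2b.$$
Thus
$$z-7\delta^2b\le b_+<u^*\le u_+\le z+2\delta^2b.$$
The bracket is preserved, and the new value of $\delta$ is at most $9\delta^2$. Since $b<3$, there are $O(\ln L)$ passes.

At the end, $p(u)\ge(b/u)^2s^2$ by (2.2). By (2.4), the error is at most $u(1-b^2/u^2)\le2(u-b)\le\varepsilon$. □

## 5 The Minimax Rates

### 5.1 Fixed Radius

**Theorem 5.1** *Fix $s>0$. In the model of Section 2.1,*
$$\lim_{N\to\infty}N\,E_N(s)^{1/N}=\frac{\ln(1+s^2)}4,$$
*and, as $\varepsilon\to0$,*
$$\nu(s,\varepsilon)=(1+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$
*The first limit is unchanged for $E_{N,m}(s)$ if $\ln(m+1)=o(N)$. For fixed $0\le\beta<1/2$, a method that guarantees error $\varepsilon$ with at most $\varepsilon^{-\beta}$ products needs at least $(1-2\beta-o(1))L/\ln L$ calls.*

**Proof.** Fix $0<c<1/4$ and put $\theta^2:=c\ell/N$. For large $N$ we have $\theta\le\theta_0$ and $4\theta^2(1+7\theta)(N+2)\le\ell$, which implies (3.1). Theorem 3.1 gives
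$$E_{N,m}(s)\ge\frac{(c\ell/N)^{N+1}}{(2m+3)^2}.\tag{5.1}$$
If $\ln(m+1)=o(N)$, then $\liminf N E_{N,m}(s)^{1/N}\ge c\ell$.

Now fix $c>1/4$ and choose $K$ so that $\Gamma<c$. Run the algorithm with $\varepsilon:=(c\ell/N)^N$, and put $J:=N-\lceil\sqrt N\rceil$. Then
$$(\Gamma\ell/J)^J=(\Gamma\ell/N)^N\exp(o(N)),$$
so (4.2) holds for large $N$. By Lemmas 4.2 and 4.3, the number of calls is at most $J+2K^3\ell+O_K(\ln N)$, which is at most $N$ for large $N$. Hence $E_{N,m}(s)\le E_N(s)\le(c\ell/N)^N$.

This proves the limits for $E_N$ and $E_{N,m}$. In particular $\ln(1/E_N(s))\sim N\ln N$, and inversion gives the formula for $\nu$. Finally, if $m\le\varepsilon^{-\beta}$, then (5.1) forces $(1+o(1))N\ln N\ge(1-2\beta)L-O(1)$. This is the last claim. □

The threshold $\beta=1/2$ cannot be raised, since $O(\varepsilon^{-1/2})$ products suffice without any call [6].

### 5.2 Dependence on the Radius

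**Theorem 5.2** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $s>0$ and $0<\varepsilon\le\varepsilon_0$,*
$$cH-2\le\nu(s,\varepsilon)\le C(H+\ln L),\qquad\text{where }H:=\frac{L}{\ln(2+L/\ell)}.$$
*In particular, $\nu(s,\varepsilon)=\Theta(H)$ uniformly for $s\ge\varepsilon^{1/\ln L}$.*

**Proof.** Let $N:=\nu(s,\varepsilon)$. If $N+2>L$, the lower bound follows from $H\le L/\ln2$. Otherwise take $\theta^2:=\min\{\theta_0^2,\ell/(8L)\}$. Then (3.1) holds, so $\varepsilon\ge\theta^{2N+2}/9\ge\theta^{2N+4}$. Thus $L\le(N+2)\ln(\theta^{-2})$. Since $\ln(\theta^{-2})=O(\ln(2+L/\ell))$, the lower bound follows.

For the upper bound take $K=2$. If $\ell\ge L$, then $H\ge L/\ln3$, and we use the bound $O(L)$ of Lemma 4.2. Otherwise put $y:=L/\ell>1$. Then $\ell\le2H$, because $\ln(2+y)\le2y$. Let $J:=\lceil C_1H\rceil$, where $C_1$ is a large absolute constant. We have
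$$\frac J{\Gamma\ell}\ge\frac{C_1y}{\Gamma\ln(2+y)}\ge\sqrt{2+y}.$$
So the left side of (4.2) is at most $\exp(L-C_1L/2)$, and (4.2) holds. Lemmas 4.2 and 4.3 give the upper bound.

If $s\ge\varepsilon^{1/\ln L}$, then $\ell\ge\frac12\exp(-2L/\ln L)$. Hence $H=\Omega(\ln L)$, which proves the last statement. □

For any fixed $\beta>0$, Theorems 5.1 and 5.2 give the following regimes.

| radius | optimal worst case number of calls |
|---|---|
| $s\ge\varepsilon^{-\beta}$ | $\Theta(L)$ |
| $s$ fixed | $(1+o(1))L/\ln L$ |
| $s\le\varepsilon^{\beta}$ | $O(\ln L)$ |

**Remark 5.3** The data $(A,a,s)$ and $(A,\kappa a,\kappa s)$, with $\kappa>0$, describe the same problem in different units, and corresponding points have the same error. Their families $D(t)$ differ, because the border is scaled. The table shows that this choice of units changes the order of the complexity. It gives a worst case justification for scaling large radii, as is done in [14]. In exact arithmetic, a sufficiently small $\kappa$ recovers the order $\ln L$ of [15]. The reason is that the landing point tends to $\lambda_1(A)-t$ as $\kappa\to0$, for $t<\lambda_1(A)$. In the limit, a call is a linear solve with a prescribed shift.

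## 6 Conclusion

For deterministic methods that use exact smallest eigenpairs of $D(t)$, we have found the minimax rate at every fixed radius, including its constant. The upper bound shows that an iteration count independent of the dimension, as observed in [10], can be guaranteed with asymptotically fewer calls than bisection uses. The lower bound shows that no interpolation scheme, primal step or reuse of eigenvectors achieves a uniform order of convergence greater than one. The obstruction already occurs in the easy case, on instances with a cluster of eigenvalues near $\lambda_1(A)$.

These are asymptotic worst case statements, and they are consistent with small iteration counts on random problems at moderate tolerances. They count eigenvalue problems, and not the work inside the eigensolver. The lower bound does not cover randomized methods, or methods that deflate $A$ or change the border. We have not determined whether the additive term $\ln L$ in Theorem 5.2 is necessary for very small radii.
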